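# What Is Learnable from Verifiable Rewards Without a Uniform Task Advantage?

Claude

*Autonomous unpublished manuscript*

## Abstract

Barzilai, Wolf and Basri (2026) model reinforcement learning with verifiable rewards (RLVR) as the reweighting of a fixed library of tasks along a chain of thought. They prove that it succeeds when every correct task has a uniform advantage. We determine which classes of Boolean functions can be learned in their model at all. The answer depends on a parameter that affects neither the task-advantage ratios nor the expected update: the number $k$ of accepted rollouts kept per prompt.

With a suitable library, RLVR learns a class on $d$ bits at polynomial cost if and only if the class is learnable from $O(k\log d)$ bits per example. For their algorithm, where $k=1$, this is exactly statistical query learning, which is strictly more than a uniform advantage covers. For $k\ge d/\log d$, it is all of PAC learning. For parities, the optimal number of rollouts over all libraries and base models is $2^{d/(k+1)}$, up to polynomial factors.

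## 1 Introduction

RLVR trains a language model from a single verdict on each of its answers. A common view is that such training only shifts probability among skills that the base model already has. Barzilai, Wolf and Basri (2026), henceforth BWB, turn this view into a model. Each step of the chain of thought (CoT) selects one of finitely many fixed tasks, and REINFORCE on accepted rollouts adjusts the selection probabilities.

Their analysis rests on the *task-advantage ratio*, which compares the probability of acceptance with and without a given task. A uniform advantage for the correct tasks yields a polynomial convergence bound. For parities they find an exponentially small advantage, and they attribute this to the hardness of the problem. These results concern a given library. They leave open how much RLVR could learn with the best library, and whether a small advantage is a real obstruction.

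We answer both questions by counting what a prompt can tell the optimizer. In BWB's model the update sees a prompt only through which rollouts were accepted. Naming $k$ out of $N$ rollouts takes about $k\log N$ bits, which limits what can be learned. Our main result is that plain REINFORCE attains this limit, although its logits are linear in the parameters and its tasks never change.

**Contributions.**

- In Theorem 5.1, we show that RLVR with $k$ accepted rollouts per prompt is polynomially equivalent to learning from $O(k\log d)$ bits per example.
- In Theorem 5.2, we show that BWB's algorithm simulates every statistical query (SQ) learner, using two tasks, a uniform base model and any sufficiently small learning rate.
- In Theorem 6.1, we prove matching bounds of $2^{d/(k+1)}$ on the rollouts needed for parities. Theorem 6.2 shows that polynomial cost is also possible with small learning rates and large batches.
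- In Proposition 6.3, we exhibit a class that BWB's algorithm learns efficiently, but for which no library has a useful uniform advantage.

Together, these results locate the exact limit to which BWB's positive theorem can be extended.

## 2 Related Work

**Theory of RLVR.** BWB is the closest work, and we use its model. Huang et al. (2026) and Rajaraman et al. (2026) study how curricula help RLVR on compositional problems. Le (2026) proves a parity lower bound for one product policy and learners that see only mean rewards. Our lower bound holds for every library and is attained for every $k$.

**Universality of learning rules.** Abbe and Sandon (2020) show that SGD on a designed network simulates any efficient learner. Abbe et al. (2021) show that batch size and gradient precision decide whether SGD has the power of SQ or of PAC learning. We borrow from them the ideas of storing a transcript in the parameters and of extracting single examples from batches. Their networks read their own weights and receive gradients on labeled examples. Here the tasks see the parameters only through sampled tokens, each write costs rejected rollouts, and each update perturbs the whole memory.

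Feldman (2008) simulates correlational SQ learners by evolution, and Kanade (2011) does so with recombination. Our reduction to threshold queries follows Feldman, with random rounding as in Impagliazzo et al. (2022). Malach (2023) proves universality of next-token prediction when the CoT is supervised.

**Learning from few bits per example.** Ben-David and Dichterman (1998) and Steinhardt, Valiant and Wager (2016) relate this model to the SQ model of Kearns (1998). The latter also prove communication lower bounds for parities, of which our Fourier argument is a variant. Using the index of an accepted sample as a message is a standard device (Harsha et al., 2010). Masked parities are due to Kasiviswanathan et al. (2011). The main new steps here are the three constructions and the exact dependence on $k$.

## 3 Learning a Class with a Fixed Library

A problem consists of a distribution $\mathcal D$ on prompts $x\in\{0,1\}^d$ and a target $f:\{0,1\}^d\to\{\pm1\}$. A class $\mathcal C$ is a set of problems. The library and base model may depend on the class, but not on the problem.

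**Definition 3.1 (Library).** A library with $J$ tasks and CoT length $S$ is a map
$$A:\{0,1\}^d\times[J]^S\to\{-1,+1,\bot\}.$$
Here $A(x,y)$ is the answer obtained by applying tasks $y_1,\dots,y_S$ to $x$, and $\bot$ denotes an invalid answer. The verifier accepts, written $V=1$, if $A(x,y)=f(x)$.

Every set of tasks in BWB's sense defines such a map. Conversely, every map arises from such tasks. Let task $j$ emit the token $j$ before step $S$, and the token $(j,A(x,y_1,\dots,y_{S-1},j))$ at step $S$. Different tasks emit different tokens, as their Assumption 4.2 requires.

## 4 Setting and Preliminaries

**Policy.** In BWB's model the choices $y_s$ are independent of one another and of the prompt (their Lemma A.3). Task $j$ is selected at step $s$ with probability $p_{s,j}\propto e^{u_{s,j}}$. As in their parity example, the softmax ranges over the tokens proposed by the tasks. The base model is the initial value of $u$, and the accuracy of a policy is $\mathbb P(V=1)$.

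**Post-training.** Each iteration draws $B$ fresh prompts. For each prompt it samples rollouts until $k$ are accepted. It then updates
$$u_{s,j}\leftarrow u_{s,j}+\frac{\eta}{Bk}\sum_{\text{accepted }y}\big(\mathbf 1\{y_s=j\}-p_{s,j}\big).$$
BWB's algorithm is the case $k=1$, and our $\eta$ is their $\eta\gamma^2$. At a given policy, the expected update does not depend on $B$ or $k$.

With two tasks, write $p_s$ for the probability of task $1$ and $z_s$ for its log-odds. The update becomes
$$z_s\leftarrow z_s+\frac{2\eta}{Bk}\sum_{\text{accepted }y}\big(\mathbf 1\{y_s=1\}-p_s\big).\tag{1}$$

BWB describe resampling with the prompt held fixed, and we follow that description. Their analysis conditions the prompt and rollout jointly on acceptance, which amounts to redrawing the prompt after each rejection. We call this the *pooled* sampler and comment on it where relevant.

**Learning objective.** RLVR $(\epsilon,\delta)$-learns $\mathcal C$ with $N$ rollouts if, for every problem in $\mathcal C$, with probability at least $1-\delta$ some iterate reached within $N$ rollouts has accuracy at least $1-\epsilon$. Rejected rollouts count toward $N$. The library may be drawn at random before training, independently of the problem.

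**Comparison models.** An SQ learner submits functions $\phi(x,\ell)\in[-1,1]$ and receives $\mathbb E\,\phi(x,f(x))$ up to a tolerance $\tau\le1$. A *$b$-bit protocol* receives a fresh example in each round $i\le m$ and records only a message
$$M_i=\mu_i(M_{<i};x,f(x))\in\{0,1\}^b.$$
It then outputs a hypothesis $g_M$. Both kinds of learner may be randomized.

A class is *polynomially learnable* in a model if every inverse-polynomial $\epsilon,\delta$ can be achieved with resources polynomial in $d$. The resources are $S,J,N$ for RLVR, the number of queries and $1/\tau$ for SQ, and $m$ for protocols. Our reductions also preserve polynomial running time, with arithmetic on logits counted as exact.

## 5 Main Results: The Learning Power of RLVR

**Theorem 5.1.** Let $1\le k\le\mathrm{poly}(d)$. A class is polynomially learnable by RLVR with $k$ accepted rollouts per prompt if and only if it is polynomially learnable by an $O(k\log d)$-bit protocol. Two tasks suffice. In particular:

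1. For constant $k$, RLVR learns exactly the SQ-learnable classes.
2. For $k\ge d/\log d$, RLVR learns exactly the PAC-learnable classes.

The construction cuts each message into short packets, any $k$ of which determine it. A rollout that records a message is accepted only if it happens to contain one correct packet. Each packet is cheap to guess, and the update adds $k$ of them together. Later rollouts then display the whole message, although no earlier rollout contained it.

### 5.1 Learning with Small Steps

That construction uses a large learning rate. For $k=1$ we give a different one, which works in the small-step regime of BWB's Theorem 5.4.

**Theorem 5.2.** Suppose an SQ learner $(\epsilon/32,\delta/4)$-learns $\mathcal C$ with $Q$ queries of tolerance $\tau$. Then there are $\Lambda=\mathrm{poly}(Q,1/\tau,1/\epsilon,1/\delta)$ and a random two-task library with $S\le\Lambda$ such that the following holds. For $k=1$, every $\eta\le1$ and every $B\ge\eta\Lambda$, RLVR from the uniform base model $(\epsilon,\delta)$-learns $\mathcal C$ within $\Lambda/\eta$ iterations and $\Lambda B/\eta$ rollouts. The same holds for the pooled sampler.

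Here the correct tasks acquire their advantage in sequence. A late step has almost none under the base model, and gains it once the earlier steps are learned. Both theorems are proved in Appendix A.

## 6 What Does the Task-Advantage Ratio Miss?

### 6.1 The Cost of Parities

Consider the parities $\chi_w(x)=(-1)^{w\cdot x}$ under uniform prompts. Let $N(d,k)$ be the least number of rollouts with which RLVR $(1/4,1/2)$-learns them, over all libraries, base models, learning rates and batch sizes.

**Theorem 6.1.** There is an absolute constant $C$ such that, for all $d\ge22$ and $k\ge1$,
$$\tfrac18\,2^{d/(k+1)}\ \le\ N(d,k)\ \le\ (dk)^C\,2^{d/(k+1)}.$$
The pooled sampler needs more than $2^{d-6}$ rollouts.

The proof is in Appendix B. The optimal cost of BWB's algorithm is thus about $2^{d/2}$, and keeping a second accepted rollout lowers it to about $2^{d/3}$. The cost becomes polynomial at $k=\Theta(d/\log d)$. The exponent has $k+1$ in its denominator because waiting for a rare prompt conveys as much as one more packet.

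Polynomial cost does not require large steps or small batches.

**Theorem 6.2.** Fix $a>0$ and let $d$ be large. For every $B\le d^a$ and $\eta,\epsilon,\delta\in[d^{-a},1]$, there are a polynomial-time two-task library with $S=O(d^2\log d)$ and numbers $k_0,T\le\mathrm{poly}(d)$ such that the following holds. For every $k\ge k_0$, RLVR from the uniform base model $(\epsilon,\delta)$-learns parities within $T$ iterations and $k\cdot\mathrm{poly}(d)$ rollouts.

The proof is in Appendix C. Compare this run with one that uses $Bk$ prompts per iteration and keeps one rollout for each. At every policy, the two have the same task-advantage ratios, the same expected update and the same number of accepted rollouts. The first has polynomial cost for $k=k_0$, while Theorem 6.1 forces the second to have exponential cost. No criterion based on these quantities alone can therefore characterize efficient learning for general $k$.

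### 6.2 The Reach of a Uniform Advantage

BWB define
$$\rho_{s,j}=\frac{\mathbb P(V=1\mid y_s=j)}{\mathbb P(V=1\mid y_s\ne j)}.$$
Their Assumptions 4.1 and 5.3 require a composition $y^*$ that is always accepted, with $\rho_{s,y^*_s}\ge1+\alpha$ and $\rho_{s,j}<1$ for $j\ne y_s^*$. We use these inequalities only at the base model.

A *masked parity* has uniform prompts $(x,i,c)\in\{0,1\}^d\times[d]\times\{0,1\}$ and parameters $w\in\{0,1\}^d$ and $\sigma\in\{\pm1\}$. Its value is $(-1)^{w_i}$ if $c=1$, and $\sigma\chi_w(x)$ if $c=0$.

**Proposition 6.3.** Suppose a library and base model satisfy these assumptions with margin $\alpha$ for all parities, or for all masked parities. Let $q_0$ be the least base accuracy over the targets. Then
$$\frac{\alpha}{1+\alpha}\,q_0\le2\sqrt{SJ}\;2^{-d/2}.$$

The proof is in Appendix D. For a library of polynomial size, either BWB's iteration bound is exponential or, for some target, the first acceptance takes exponentially many rollouts in expectation.

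Yet masked parities are learned by $d+1$ queries of tolerance $1/(4d)$: one for each $w_i$, and then one for $\sigma$. By Theorem 5.2, BWB's own algorithm learns them at polynomial cost. A uniform advantage is therefore unnecessary even for $k=1$, and changing the library cannot restore it.

## 7 Discussion

Reweighting fixed tasks is as powerful as SQ learning with one accepted rollout per prompt, and as powerful as PAC learning with many. The task-advantage ratio describes the average update. The additional power comes from what the update retains about individual prompts.

Like other universality constructions, our libraries are designed for the class and contain a learning algorithm. They show what the model permits and make no claim about the skills of pretrained models. The lower bounds rely on task selection being independent of the prompt, as it is in BWB's model.

Our matching upper bound uses a large learning rate, a nonuniform base model and a CoT length comparable to the rollout budget. With small steps we cover $k=1$ and large polynomial $k$. The small-step tradeoff between these two cases remains open.

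## A Proofs for Section 5

### A.1 From RLVR to Protocols

**Lemma A.1.** The iterates that RLVR reaches within $N$ rollouts can be simulated exactly by a randomized protocol with $N$ rounds and at most $2N^k$ possible messages per round.

*Proof.* The policy does not depend on the prompt, so the protocol can draw $N$ chains before it receives the example $(x,\ell)$. The message lists the positions of the first $k$ chains with $A(x,y)=\ell$, or reports that there are fewer than $k$. In the latter case the budget is exhausted, and all later messages are constant.

There are $\binom Nk+1\le2N^k$ messages, and they determine the updates. Each prompt uses at least one rollout, so $N$ rounds suffice. ∎

### A.2 From Protocols to RLVR

We allow $\mu_i$ to return *skip*, in which case round $i$ is repeated on the next example. We also discard the example that immediately follows each recorded message.

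Call a prompt sequence *admissible* if the protocol finishes within $T$ prompts, counting discarded ones. For $k=1$ we require two further conditions on the example discarded after round $i$:

- $\mu_i$ would skip it.
- If $i<m$, then $\mu_{i+1}$ would skip it. If $i=m$, then $g_M$ labels it correctly.

**Lemma A.2.** For every deterministic $m$-round $b$-bit protocol, every $T\ge2$ and every $\delta\in(0,1)$, there are a two-task library, a base model and a learning rate with the following property. Given any admissible prompt sequence, with probability at least $1-\delta$, RLVR with $B=1$ reaches a policy that answers $g_M(x)$ with probability at least $1-\delta$ on every $x$. The CoT length and the number of rollouts are at most
$$(2^{b/k}+T\log T)\cdot\mathrm{poly}(m,k,1/\delta).$$

*Proof.* **Construction.** Let $K=\lceil4mk^2/\delta\rceil$, and let $q$ be the least power of two with $q\ge\max(K,2^{b/k})$. Encode messages injectively as polynomials $R_M$ of degree less than $k$ over $\mathbb F_q$. Fix $E\subseteq\mathbb F_q$ of size $K$. The *packets* of $M$ are the pairs $(v,R_M(v))$ for $v\in E$. Any $k$ of them determine $M$, as in a Reed–Solomon code.

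The tasks are $0$ and $1$, and we call the steps *cells*. Round $i$ has a data block with cells indexed by $E\times\mathbb F_q$, and a seal block of $K$ cells. These $n_0=mK(q+1)$ cells form the *memory*. A further $n$ cells form the *pool*, where $n$ is the least integer with
$$n\ge288\,mk\,n_0/\delta,\qquad n/\log n\ge12KT.$$
Initially every $p_s=1/n$. Set $\eta=3k\log n$, so the coefficient in (1) is $\lambda=6\log n$.

In a rollout, a data block *encodes* $M$ if its ones are exactly $k$ packets of $M$. A round is *closed* if its data block encodes a message and its seal block has exactly $k$ ones. If all rounds are closed, the answer is $g_M(x)$ for the encoded transcript.

Otherwise let $i$ be the first round that is not closed. Put $\ell=(-1)^{\text{number of ones in the pool}}$ and $\mu=\mu_i(M_{<i};x,\ell)$. The answer is $\ell$ if all later rounds are empty and one of the following holds:

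- (a) $\mu=$ skip, and round $i$ is empty.
- (b) $\mu\ne$ skip, and round $i$ contains a single one, at a packet of $\mu$.
- (c) Data block $i$ encodes a message, and seal block $i$ contains a single one.

In all other cases the answer is $\bot$.

**Invariant.** Call a cell *on* if an earlier accepted rollout had a one there, and *off* otherwise. A rollout has a *drop* if it has a zero at an on cell. Let $Y$ be the set of off memory cells at which it has a one.

Each iteration in round $i$ of the protocol has one of three types, with the following intended values of $Y$.

| The example is | Intended $Y$ |
|---|---|
| skipped | $\varnothing$ |
| recorded as $M_i$ | one packet of $M_i$ in data block $i$ |
| discarded | one cell of seal block $i$ |

We maintain that accepted rollouts have no drops and have intended $Y$, that the $k$ cells chosen in a recording or discarding iteration are distinct, and that at most half the pool is on. The on cells of the memory then follow the protocol's transcript. All estimates below apply until the invariant first fails.

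Off cells share one logit, which falls by at most $\lambda kT/n\le1/2$ in total. Their probability $p$ therefore stays in $[1/(2n),1/n]$. A cell that turns on gets logit at least $-\log n-1/2+\lambda\ge4\log n$, and this does not decrease without a drop. Since $S\le2n$, a rollout has a drop with probability at most $2n^{-3}$.

**Acceptance probability.** The off cells of the pool give $|\mathbb E\ell|\le(1-1/n)^{n/2}\le e^{-1/2}$. So $\ell=f(x)$ with probability at least $1/6$, independently of the memory.

A memory with no drop and intended $Y$ is accepted whenever $\ell=f(x)$. This follows from (a), (b) and (c) for the three types, except for discarded examples when $k=1$. There the new seal closes the round, and admissibility gives acceptance through (a) in the next round or through $g_M$.

Put $\beta=n_0/n$, and note that $\beta+2n^{-3}\le1/2$. The acceptance probability is thus at least $1/12$ for a skipped example, and at least $Kp/12$ otherwise.

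**Unintended rollouts.** Consider an accepted rollout with no drop. The set $Y$ cannot meet a round before $i$, since the first such round would not be closed and would violate (a)–(c). We distinguish three cases.

- If $Y$ misses seal block $i$, acceptance requires $\ell=f(x)$ and rule (a) or (b). For a skipped or recorded example, this makes $Y$ intended. For a discarded example it is impossible: the data block already has $k$ ones, and admissibility excludes (b) when $k=1$.
- If $Y$ is a single cell of seal block $i$, it is intended for a discarded example and rejected otherwise.
- Otherwise $Y$ contains a cell of seal block $i$ and another cell.

The last event has probability at most $Kp\beta$. Including drops, an accepted rollout that violates the invariant occurs with probability at most $Kp\beta+2n^{-3}\le2Kp\beta$. Conditional on acceptance, this is at most $24K\beta/n$ for a skipped example and $24\beta$ otherwise.

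**Union bound.** At most $2m$ iterations record or discard. Each of the following has probability at most $\delta/4$.

1. *Some accepted rollout has a drop or unintended $Y$.* The probability is at most $k(48m\beta+24KT\beta/n)\le72mk\beta$.
2. *Two rollouts in one iteration choose the same memory cell.* Intended cells are independent and uniform among $K$ choices, so the probability is at most $mk^2/K$.
3. *More than half the pool turns on.* An intended accepted rollout turns on at most $6np\le6$ pool cells in expectation. Markov's inequality gives the bound $12kT/n$.
4. *More than $52n/\delta$ rollouts are used.* The expected number is at most $12kT+48mkn/K\le13n$.

If none occurs, the on cells close all $m$ rounds with the protocol's transcript. A new rollout reproduces this memory with probability at least $1-\beta-2n^{-3}\ge1-\delta$. ∎

### A.3 Block Libraries

The two small-step constructions share one template. The tasks are $\pm1$. There are $n$ blocks of $r$ steps, whose choices we denote by $a$, and $r$ further groups of $r$ *coin steps*. The product within each group gives one binary digit of a number $\omega\in[0,1)$.

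The library is specified by hypotheses $g_h$ for $h\in\{\pm1\}^n$, a scale $\kappa$, and a bonus $U(x,\ell,a)\in[0,1/(12\kappa)]$. If every block is unanimous, with values $h$, the answer is $g_h(x)$. Otherwise the answer is

- $+1$ if $\omega<\frac14+\kappa U(x,1,a)$;
- $-1$ if $0\le\omega-\frac12<\frac14+\kappa U(x,-1,a)$;
- $\bot$ in all other cases.

For the analysis, fix $h^*\in\{\pm1\}^n$ and relabel the tasks in each block so that $h^*_i$ is called $+1$. Call a policy *aligned* if $z_s\ge-1/2$ on block steps and $|z_s|\le1/2$ on coin steps. Write $\mathbf 1$ for the all-plus choice and $P=\mathbb P(a=\mathbf 1)$.

Let $U_x(a)\in[0,1/(12\kappa)]$ be any function that agrees with $U(x,f(x),a)$ whenever $a\ne\mathbf 1$ and no block is entirely $-1$. Define the idealized reward
$$W_x(a)=\begin{cases}\frac14+\kappa U_x(a),&a\ne\mathbf 1,\\ I_x:=\mathbf 1\{g_{h^*}(x)=f(x)\},&a=\mathbf 1,\end{cases}\qquad F_x=\mathbb E_aW_x(a).$$
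Write $\partial_sG=\mathbb E[G\mid y_s=1]-\mathbb E[G\mid y_s=-1]$, with $x$ fixed. Then $\partial_sW_x=0$ on coin steps. On block steps,
$$\partial_sW_x=\kappa\,\partial_sU_x+\frac P{p_s}(I_x-c_x),\qquad c_x=\tfrac14+\kappa U_x(\mathbf 1)\in[\tfrac14,\tfrac13].\tag{2}$$

**Lemma A.3.** Let $\nu=(n+r+1)(2/3)^{r-1}$. Suppose the policy is aligned and $F_x\ge\beta\ge2\nu$. Then a rollout on $x$ is accepted with probability at least $\beta/2$, and
$$\mathbb P(y_s=1\mid x,V=1)-p_s=p_s(1-p_s)\Big(\frac{\partial_sW_x}{F_x}+\mathrm{err}\Big),\qquad|\mathrm{err}|\le\frac{6\nu}{\beta^2}.$$

*Proof.* Condition on the value of any one step. Each digit of $\omega$ has bias at most $4^{1-r}$, and each block is entirely $-1$ with probability at most $(2/3)^{r-1}$. The discreteness of $\omega$ costs a further $2^{-r}$. Hence $|\mathbb E[V\mid x]-F_x|\le\nu$ and $|\partial_sV-\partial_sW_x|\le2\nu$.

By Bayes' rule, the left side equals $p_s(1-p_s)\,\partial_sV/\mathbb E[V\mid x]$. Replacing $V$ by $W_x$ changes the ratio by at most $4\nu/\beta+2\nu/\beta^2$. ∎

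### A.4 Proof of Theorem 5.2

**Reduction to signs.** For the $j$th query $\phi$, draw an independent uniform shift $\xi_j\in[0,\tau)$. Answer the query by binary search over the thresholds $v\in(\xi_j+\tau\mathbb Z)\cap[-2,2]$. Each comparison asks for the sign of $\mathbb E(\phi-v)/3$.

The $j$th query is independent of $\xi_j$. So with probability at least $1-\delta/4$, every queried mean is at least $\delta\tau/(8Q)$ away from its thresholds. After the shifts are rounded to logarithmically many bits, every sign query still has margin $\tau'=\delta\tau/(48Q)$.

Fix the shifts and the learner's coins in the library, and pad with constant queries. This gives a binary tree of depth $m=O(Q\log(2/\tau))$, with queries $\phi_h\in[-1,1]$ at its nodes and hypotheses $g_h$ at its leaves. Let $h^*$ be the true path, and put $\psi_i(x)=h_i^*\phi_{h^*_{<i}}(x,f(x))$. With probability at least $1-\delta/2$,
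$$\mathbb E\psi_i\ge\tau'\ \text{ for all }i,\qquad\mathbb P(I_x=0)\le\epsilon/32.$$
Assume this from now on.

**The library.** Take $n=m$ blocks and $\kappa=\tau'/(408m^2r)$. Let $i$ be the first block that is not unanimous, $\bar a_i$ its mean, and $h$ the values of the earlier blocks. Set
$$U(x,\ell,a)=3i+\bar a_i\,\phi_h(x,\ell).$$
After relabeling, we may take $U_x(a)=3i+\bar a_i\psi_i(x)$, where $i$ is the first block containing a $-1$, and $U_x(\mathbf 1)=3m+3$.

**The drift.** Let $s$ lie in block $i$, and let $P_{<i}$ be the probability that all earlier blocks are entirely $+1$. Changing $a_s$ from $-1$ to $+1$ affects $U_x$ only on that event. The change is $2\psi_i(x)/r$ if block $i$ contains another $-1$, and at least $1$ otherwise. Therefore
$$\mathbb E_x\partial_sU_x\ge2\tau'P_{<i}/r,\qquad|\partial_sU_x|\le4mP_{<i}.$$

Suppose the policy is aligned and $P\le1-\epsilon/2$. Then $F_x\ge(1-P)/4\ge\epsilon/8$ and $\mathbb P(I_x=0)\le(1-P)/16$.

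Compare $F_x$ with $F^\circ=(1-P)/4+P\in[1/4,1]$. The difference $|1/F_x-1/F^\circ|$ is at most $96m\kappa$ if $I_x=1$, and at most $16(P+6m\kappa)/(1-P)$ if $I_x=0$. Its mean is thus at most $P+102m\kappa$. By the choice of $\kappa$,
$$\mathbb E_x\frac{\partial_sU_x}{F_x}\ge P_{<i}\Big(\frac{2\tau'}r-4m(P+102m\kappa)\Big)\ge\frac{\tau'P_{<i}}r-4mP.$$
Also $\mathbb E_x[(I_x-c_x)/F_x]\ge\frac{15}{16}\cdot\frac23-\frac1{12}\ge\frac12$. Since $4m\kappa\le1/2$, equation (2) gives
$$\mathbb E_x\frac{\partial_sW_x}{F_x}\ge\frac{\kappa\tau'}rP_{<i}.\tag{3}$$

By Lemma A.3, the expected increment of $z_s$ is at least
$$\frac{2\eta\kappa\tau'}r\,p_s(1-p_s)P_{<i}-\frac{192\eta\nu}{\epsilon^2}.\tag{4}$$
On coin steps, the expected increment has absolute value at most $192\eta\nu/\epsilon^2$.

For the pooled sampler, the ratio in Lemma A.3 becomes $\mathbb E_x\partial_sW_x/\mathbb E_xF_x$. It satisfies (3) directly by (2), so the rest of the proof applies to it too.

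**Convergence.** Set
$$Z=1+\log\frac{2mr}\epsilon,\qquad T_1=\Big\lceil\frac{4re^Z(Z+1)}{\eta\kappa\tau'}\Big\rceil,\qquad T=mT_1.$$
For all $\eta\le1$ we have $\eta T\le\Lambda_0$, where $\Lambda_0=\mathrm{poly}(m,r,1/\tau',1/\epsilon)$. Choose $r=O(\log(2m/(\tau'\epsilon)))$ so that $192\Lambda_0\nu/\epsilon^2\le1/4$. This also gives $2\nu\le\epsilon/8$.

The noise in $z_s$ is a martingale with $TB$ increments, each of size at most $2\eta/B$. By the maximal Azuma inequality, it ever exceeds $1/4$ in absolute value with probability at most $2\exp(-B/(128\eta^2T))$. If $B/\eta\ge128\Lambda_0\log(8S/\delta)$, then with probability at least $1-\delta/4$ this happens for no step.

Work on that event, and stop when $P>1-\epsilon/2$. By (4) and induction, the policy stays aligned, and no block logit falls by more than $3/4$ over any interval. A logit that reaches $Z$ therefore keeps $1-p_s\le\epsilon/(2mr)$.

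Once all logits in blocks before $i$ have reached $Z$, we have $P_{<i}\ge1/2$. While a logit in block $i$ is below $Z$, it has $p_s(1-p_s)\ge e^{-Z}/4$, so the first term of (4) is at least $\eta\kappa\tau'e^{-Z}/(4r)$. That logit reaches $Z$ within $T_1$ further iterations.

Hence $P\ge1-\epsilon/2$ by time $T$, and the accuracy is then at least $P(1-\epsilon/32)\ge1-\epsilon$. Until then each acceptance costs at most $16/\epsilon$ rollouts in expectation. With probability at least $1-\delta/4$, the total is at most $64BT/(\epsilon\delta)$. ∎

### A.5 Proof of Theorem 5.1

We first recall why $O(\log d)$-bit protocols and SQ learners are equivalent. A query is estimated by averaging randomly rounded one-bit messages. Conversely, an SQ learner estimates the probabilities of all $2^b$ messages with tolerance $\delta/(4m2^b)$ and samples from the estimates. This changes the law of the transcript by at most $\delta$ in total variation.

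Suppose RLVR learns the class with $N\le\mathrm{poly}(d)$ rollouts. Lemma A.1 simulates its iterates with $O(k\log d)$-bit messages. A chain $y$ drawn from an iterate of error at most $\epsilon$ gives a hypothesis $A(\cdot,y)$ of error at most $2\epsilon$ with probability at least $1/2$. Draw $O(\log(1/\delta))$ chains from each iterate, estimate their errors with one-bit messages, and output the best.

For the converse with $k\ge2$, fix the protocol's coins in the library and apply Lemma A.2 with no skips and $T=2m$. Every prompt sequence is admissible, and $2^{b/k}\le\mathrm{poly}(d)$. For $k=1$, pass to an SQ learner and apply Theorem 5.2.

Item 1 follows from the equivalence recalled above. Item 2 holds because a message can then contain the whole example. ∎

## B Proof of Theorem 6.1

**Lower bound.** Apply Lemma A.1, and fix the coins of the protocol and of the library. Each round has at most $K=2N^k$ possible messages. In the *null* experiment, each prompt receives an independent uniform label.

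Fix a history. Let $Q_w$ be the law of the next message under $\chi_w$, and let $Q_\circ$ be its null law. An example labeled by $\chi_w$ has density $1+\ell\chi_w(x)$ relative to a null example. Hence
$$Q_w(M)-Q_\circ(M)=\mathbb E_\circ\big[\mathbf 1\{\text{message}=M\}\,\ell\chi_w(x)\big].$$
The functions $\ell\chi_w$ are orthonormal, so Bessel's inequality gives $\sum_w(Q_w(M)-Q_\circ(M))^2\le Q_\circ(M)$. The chi-square divergences $v_t(w)$ of $Q_w$ from $Q_\circ$ in round $t$ therefore satisfy $\sum_wv_t(w)\le K$.

Let $L_t$ be the likelihood ratio of the first $t$ messages. It is a martingale under the null, with conditional variance $L_{t-1}^2v_t(w)$. Let $\tilde L$ be its value when it first reaches $2$ or more, or $L_N$ if it never does. Then
$$\mathbb E_\circ(\tilde L-1)^2\le4\,\mathbb E_\circ\sum_{t\le N}v_t(w),\qquad(1-L_N)_+\le|\tilde L-1|.$$
The total variation distance between the two transcripts is $\mathbb E_\circ(1-L_N)_+$. Its average over $w$ is thus at most $2\sqrt{NK/2^d}$.

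Treat $\bot$ as $0$, so that $V=(|A|+Af)/2$. Accuracy $3/4$ on $\chi_w$ forces the function $x\mapsto\mathbb E_yA(x,y)$ to have Fourier coefficient at least $1/2$ at $w$. One policy can achieve this for at most four values of $w$, and there are at most $N+1$ iterates. The success probability, averaged over $w$, is therefore at most
$$\frac{4(N+1)}{2^d}+2\sqrt{\frac{NK}{2^d}}.$$
This is below $1/2$ if $N^{k+1}\le2^{d-6}$. Hence $N>2^{(d-6)/(k+1)}\ge2^{d/(k+1)}/8$.

For the pooled sampler, each rollout has its own prompt and the message is its verdict. Then $K=2$, and the same bound gives $N>2^{d-6}$.

**Upper bound.** Let $c=\lfloor d/(k+1)\rfloor$ and write $x=(x',x'')$ with $x'\in\{0,1\}^c$. Use $m=d+5$ rounds. Let $\pi_1,\dots,\pi_c$ be the unit vectors of $\{0,1\}^c$, and let the remaining $\pi_i$ be zero.

Round $i$ skips unless $x'=\pi_i$, and otherwise records $(x'',f(x))$. So $b=d-c+1$ and $b/k\le d/(k+1)+2$. The hypothesis is a consistent parity found by Gaussian elimination.

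Each of the following fails with probability at most $1/32$:

- The $d-c+5$ recorded vectors with $x'=0$ span $\{0\}\times\mathbb F_2^{d-c}$. All recorded vectors then span $\mathbb F_2^d$, so $g_M=f$.
- The protocol finishes within $T=32m(2^c+1)$ prompts. This follows from Markov's inequality.
- For $k=1$, every discarded example would be skipped by its adjacent rounds. The failure probability is at most $2m2^{-c}$, which is at most $1/32$ for $d\ge22$.

Lemma A.2 with $\delta=1/8$ now gives accuracy at least $7/8$ with probability above $1/2$, using $2^{d/(k+1)}\mathrm{poly}(d,k)$ rollouts. ∎

## C Proof of Theorem 6.2

The first prompt to fall in a rare set pushes certain logits slightly, in directions given by its bits. A quartic bonus amplifies these pushes before a second such prompt arrives.

**Parameters.** Let $\delta'=\delta/6$, $m=d+\lceil\log_2(1/\delta')\rceil$ and $n=m(d+1)$. For $r$ a multiple of four, set
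$$H=\Big\lceil\frac{m(1+\log(m/\delta'))}{\delta'}\Big\rceil,\qquad\kappa=\frac1{48nH},\qquad Z=1+\log\frac{nr}\epsilon,$$
$$\xi=\frac{4\eta\kappa}{5Br},\qquad L=\Big\lceil\frac{rZe^Z(8/\xi)^3}{4\eta\kappa}\Big\rceil.$$
Let $c$ be the least integer with $2^c\ge mB(L+1)/\delta'$, and put
$$T=L+\Big\lceil\frac{2^c}B\log\frac m{\delta'}\Big\rceil,\qquad\zeta=\min(\xi/8,\,T^{-1/2}).$$
The quantities $2^c$, $T$ and $1/\zeta$ are polynomial in $d$ and $r$. We can therefore choose $r=O(\log d)$ with $100\nu T\le\zeta$, and $c\le d$ holds for large $d$. Let $k_0=\lceil32T\zeta^{-2}\log(2S/\delta')\rceil$.

**The library.** Choose $m$ distinct patterns in $\{0,1\}^c$, including all unit vectors. Let $X_i$ be the set of prompts that begin with the $i$th pattern.

Use the template of Section A.3 with blocks $(i,j)\in[m]\times\{0,\dots,d\}$, each divided into $r/4$ quadruples. Put $b_0(x,\ell)=\ell$ and $b_j(x,\ell)=(-1)^{x_j}$ for $j\ge1$. Let $\bar a_{ij}$ be the mean of a block, and let $\hat a_{ij}$ be the mean of the products over its quadruples. Define
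$$U(x,\ell,a)=\sum_{i,j}\Big(2+\mathbf 1\{x\in X_i\}\,b_j(x,\ell)\,\bar a_{ij}+\hat a_{ij}\Big)\in[0,4n].$$
The hypothesis $g_h$ reads $h$ as $m$ labeled examples and returns a consistent parity, or a constant if there is none.

**Good prompts.** Let $x^{(i)}$ be the first prompt in $X_i$, and let $t_i$ be its iteration, counting from zero. Each of the following holds for all $i$ with probability at least $1-\delta'$:

1. $t_i+L<T$.
2. Iterations $t_i,\dots,t_i+L$ contain no other prompt in $X_i$.
3. The first $T$ iterations contain at most $H$ prompts in $X_i$.
4. The prompts $x^{(1)},\dots,x^{(m)}$ span $\mathbb F_2^d$.

The first three follow from $\mathbb P(X_i)=2^{-c}$, union bounds and Markov's inequality. For the fourth, a nonzero vector supported on the first $c$ coordinates is detected by a unit pattern. Any other nonzero vector is orthogonal to all $x^{(i)}$ with probability $2^{-m}$.

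Condition on such a prompt sequence and put $h^*_{ij}=b_j(x^{(i)},f(x^{(i)}))$. Then $g_{h^*}=f$, so $F_x\in[1/4,1]$ and Lemma A.3 applies with $\beta=1/4$. Relabeling leaves $\hat a_{ij}$ unchanged. For $s$ in block $(i,j)$, equation (2) reads
$$\partial_sW_x=\frac{2\kappa}r\mathbf 1\{x\in X_i\}\,h^*_{ij}\,b_j(x,f(x))+\frac{8\kappa}r\prod_{s'}\tanh\frac{z_{s'}}2+\frac P{p_s}(1-c_x),$$
where $s'$ ranges over the other three steps of its quadruple.

Each prompt contributes these terms to the expected increment of $z_s$ with weight $2\eta p_s(1-p_s)/(BF_x)$. Call the contributions the *push*, the *cubic term* and the *final term*. Every push has size at most $\kappa$. The push from $x^{(i)}$ is positive, and is at least $\xi$ if $|z_s|\le1/2$. The final term is nonnegative.

**Dynamics.** The sampling noise has $TBk$ martingale increments of size at most $2\eta/(Bk)$. Since $k\ge k_0$, Azuma's inequality keeps it within $\zeta/2$ for all steps and times, with probability at least $1-\delta'$. On this event we prove the claims below jointly by induction on time. They imply that the policy stays aligned.

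The errors from Lemma A.3 contribute at most $48\nu$ per iteration. Through iteration $t_i$, the block has $|z_s|\le1/2$, so $P/p_s\le\nu$ and the final term contributes at most $2\nu$ per iteration. Together with the noise, these perturbations have partial sums of size at most $\zeta$. In particular, coin logits stay within $\zeta$ of zero.

*Before the first push,* $|z_s|\le2\zeta$. Indeed, this bound makes the cubic term at most $\zeta^3$ in size per iteration, and $T\zeta^3\le\zeta$.

*During the next $L$ iterations,* $z_s\ge\xi-2\zeta\ge\xi/2$. There are no further pushes, and the cubic terms are nonnegative. While $z_s<Z$, the cubic term is at least $4\eta\kappa e^{-Z}(\xi/8)^3/r$ per iteration. By the choice of $L$, every logit in the block reaches $Z$ during this period.

*After reaching $Z$,* a logit stays at least $Z-1>0$. The cubic and final terms remain nonnegative, so it loses at most $2\zeta+H\kappa\le1$.

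At time $T$ we therefore have $P\ge1-nre^{1-Z}=1-\epsilon$, and the accuracy is at least $P$. Every acceptance probability is at least $1/8$. So at most $8TBk/\delta'$ rollouts are used, except with probability $\delta'$. The six failure probabilities sum to $\delta$. ∎

## D Proof of Proposition 6.3

At the base model, define
$$G_{s,j}(f)=\mathbb P(V=1\mid y_s=j)-\mathbb P(V=1\mid y_s\ne j).$$
Since $V=(|A|+Af)/2$ and $y$ is independent of the prompt, $G_{s,j}(f)=C_{s,j}+\langle f,g_{s,j}\rangle$. Here $|g_{s,j}|\le1$, and neither $C_{s,j}$ nor $g_{s,j}$ depends on $f$.

Distinct targets $f,f'$ have distinct correct compositions. Take a step $s$ at which they differ, and let $j$ be the correct task for $f$. The assumptions give $G_{s,j}(f')<0$ and
$$G_{s,j}(f)\ge\frac\alpha{1+\alpha}\,\mathbb P(V=1\mid y_s=j)\ge\frac{\alpha q_0}{1+\alpha}.$$
Thus every pair of distinct targets satisfies
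$$\sum_{s,j}\langle f-f',g_{s,j}\rangle^2\ge\Big(\frac{\alpha q_0}{1+\alpha}\Big)^2.$$

Each class contains $2^{d-1}$ pairs whose differences are mutually orthogonal and have squared norm $2$. For parities, take any perfect matching. For masked parities, pair $(w,+1)$ with $(w,-1)$. Summing over these pairs and applying Bessel's inequality to each $g_{s,j}$ gives
$$2^{d-1}\Big(\frac{\alpha q_0}{1+\alpha}\Big)^2\le2SJ,$$
which is the claim. ∎
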